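# Slowly Changing Bandit Algorithms Make Information Set Monte Carlo Tree Search Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information set Monte Carlo tree search (ISMCTS) runs a separate bandit learner at every information set of a game and trains it on the terminal payoffs of self-play. Its usual learners can miss the equilibrium, and the standard sound alternatives pass reach probabilities or values between nodes. We show that no such exchange is needed. In two-player zero-sum games with perfect recall and $H$ ordered moves, a slowly changing learner, with the same step size at every node, makes both the current strategies and the visit frequencies $\varepsilon$-optimal at every information set. The number of iterations scales as $\varepsilon^{-O(H)}$, and $\varepsilon^{-\Omega(H)}$ is necessary for this guarantee. We also settle the convergence of Smooth UCT, a learner proposed for the same purpose: it almost surely fails in a game with two information sets.

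## 1 Introduction

Monte Carlo tree search treats every decision point as a multi-armed bandit. ISMCTS (Cowling et al., 2012) carries this design to games with hidden information, but the convergence guarantees do not carry over. With UCB it can miss the equilibrium of a matrix game (Shafiei et al., 2009), and even Hannan consistency of the learners is insufficient (Kovařík and Lisý, 2020). Smooth UCT (Heinrich and Silver, 2015) approaches equilibrium empirically in small poker games, but came without a convergence proof. Sound methods instead estimate counterfactual values (Lanctot et al., 2009; Lisý et al., 2015), for which a node must know how likely it was to be reached.

This leaves a basic question: *can ISMCTS find an equilibrium of an imperfect-information game when each learner sees only its own actions and the resulting terminal payoffs?*

We show that it can. With $A$ actions and $H$ moves, our learners need $\tilde O(\beta^{-10}(A/\varepsilon)^{O(H)})$ iterations, where $\beta$ bounds from below the chance weight of an information set (Theorem 6). The guarantee holds with high probability, for both players at once, and also off the equilibrium path. A version that knows only $A$ and $H$ converges almost surely to zero gap (Corollary 7). Smooth UCT, in contrast, does not converge in general (Theorem 8).

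Our starting point is the idea of Kash, Reyzin and Yu (2024) for discounted MDPs. They decompose global performance into local bandit problems, and use slow change to handle learners that update only when visited. In a game, the visit rates also disturb the cancellation between the two players' gains. We prove that the cancellation survives near a regularized equilibrium. We then start the learners at such an equilibrium and move it slowly enough that they stay near it.

## 2 Related Work

The closest work is that of Kovařík and Lisý (2020), who ask whether tree search can converge without counterfactual values. We adopt their restriction that learners share neither messages nor a global clock. They study games in which only simultaneous moves are hidden. There they prove convergence when averaged values are backed up, or under an unbiasedness hypothesis that they test experimentally. Our theorem allows persistent private information, uses raw payoffs, and needs no hypothesis on the run.

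Our update is a projected form of REINFORCE (Williams, 1992), which connects it to policy gradient methods. Daskalakis et al. (2020) analyze independent REINFORCE in Markov games. They separate the players' step sizes and certify the slower player, on average over iterations. Liu et al. (2025) prove best-iterate convergence in imperfect-information games using on-policy values. Those values include regularization terms from later information sets, and the step sizes vary with depth. We pass no such terms, use one step size, and control the last iterate and the visit frequencies.

**Additional Related Works.** Algorithms that share information across the tree need only order $\varepsilon^{-2}$ episodes to find an $\varepsilon$-Nash equilibrium (Kozuno et al., 2021; Fiegel et al., 2023), and we do not improve on that rate. Hou (2024) studies trees of bandit learners that forward reach probabilities. Following equilibria along a path is classical (McKelvey and Palfrey, 1998). In particular, von Stengel et al. (2002) expand the feasible set from a starting profile, as we do. Here every node expands its own set, at a pace set by its own visits.

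## 3 Preliminaries

### 3.1 Imperfect-Information Games

We consider a finite game tree with chance moves, two players and perfect recall. Terminal payoffs satisfy $u_1,u_2\in[0,1]$ and $u_1+u_2=1$. An information set $I$ has $A_I\le A$ actions, where $A\ge2$, and $S:=\sum_I A_I$.

**Strategies.** A profile $\pi=(\pi_I)_I$ assigns an action distribution to every information set of both players. We regard it as a vector in $\mathbb R^S$, with Euclidean norm $\|\cdot\|$.

**Reach Probabilities.** Let $x_I(\pi)$ be the product of the owner's action probabilities on the way to $I$, which is well defined by perfect recall. Let $y_I(\pi)$ be the product of the probabilities of chance and the opponent, summed over the histories in $I$. A play visits $I$ with probability $\rho_I=x_Iy_I$.

**Values.** For fully mixed $\pi$, let $Q_I(\pi)\in[0,1]^{A_I}$ list the owner's expected payoff conditional on reaching $I$ and taking each action.

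### 3.2 Equilibrium Gap

We measure a profile by

$$\operatorname{gap}(\pi):=\max_I\Big[\max_a Q_I(\pi)(a)-\langle\pi_I,Q_I(\pi)\rangle\Big].$$

Rarely reached information sets count fully. This suits search, where the opponent may lead the game anywhere.

### 3.3 Assumptions

**Assumption 1.** Each information set has a level $h(I)\in\{1,\dots,H\}$, and levels strictly increase along every play.

This holds whenever players know the move number. It covers the usual episodic models, once simultaneous moves are put in sequence. It implies $\sum_I\rho_I\le H$.

**Assumption 2.** For every $I$, the product of the chance probabilities, summed over the histories in $I$, is at least $\beta\in(0,1]$.

Every finite game satisfies this for some $\beta$ after impossible chance moves are deleted.

### 3.4 Local Rules

Each round of ISMCTS simulates one play from the root. A *local rule* is initialized with its action set, its level and constants fixed before the search. When visited, it selects an action using private randomness and is then told its owner's terminal payoff. It receives nothing else, not even the round number.

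Let $N_t(I)$ and $N_t(I,a)$ count visits and selections in the first $t$ rounds. The *visit frequencies* are $\bar\pi_{t,I}(a):=N_t(I,a)/N_t(I)$, taken to be uniform at unvisited sets.

## 4 A Local Algorithm

Each learner performs bandit gradient ascent with weight decay. It keeps every action probability above a *floor*, which initially forces uniform play and is lowered slowly. Write $K_I(g)$ for the distributions at $I$ with all entries at least $g$.

> **Algorithm 1** (learner at $I$)
>
> **Initialize:** $g_I=1/A_I$, and $\pi_I$ uniform.
>
> **At each visit:**
> 1. Draw $a\sim\pi_I$ and receive the owner's terminal payoff $R$.
> 2. Set $g_I\leftarrow\max\{\gamma,\ g_I-\kappa\}$.
> 3. Set $\pi_I\leftarrow\operatorname{Proj}_{K_I(g_I)}\big[\pi_I+\eta\,(R\,e_a/\pi_I(a)-\tau_{h(I)}\pi_I)\big]$.

Given an accuracy $\varepsilon\in(0,1)$ and a confidence parameter $\ell\ge1$, we use

$$
\begin{gathered}
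\gamma=\frac{\varepsilon}{2A},\qquad \tau_h=\Big(\frac\gamma9\Big)^h,\qquad \rho_0=\beta\gamma^H,\qquad \mu=\frac{\rho_0\tau_H}{8},\qquad r=\frac{\mu\gamma^2}{16H^3A},\\
B=\frac{2H}{\gamma},\qquad \eta=\frac{\mu r^2}{2^{16}B^2\ell},\qquad \theta=\frac{\mu r^2}{256HA},\qquad L=\Big\lceil\frac2{\eta\mu}\Big\rceil,\qquad \kappa=\frac\theta L .
\end{gathered}\tag{1}
$$

We abbreviate $\tau_I=\tau_{h(I)}$. Any profile with entries at least $\gamma$ has $\rho_I\ge\rho_0$ for all $I$. The learner is slowly changing, since one visit moves $\pi_I$ by at most $2\eta/\gamma$.

### 4.1 Monte Carlo Estimator

A *floor vector* $g$ has entries $g_I\in[\gamma,1/A_I]$, and $K(g):=\prod_IK_I(g_I)$. Let $\pi_t$ and $g_t$ be the profile and the floors at the start of round $t$. Collectively, the learners perform

$$\pi_{t+1}=\operatorname{Proj}_{K(g_{t+1})}\big[\pi_t+\eta\hat F_t\big],\tag{2}$$

where $\hat F_t$ equals the direction in step 3 at visited sets and zero elsewhere. We have $\|\hat F_t\|\le B$. Given the past, $\hat F_t$ has mean $F(\pi_t)$, where

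$$F_I(\pi):=\rho_I(\pi)\,\big(Q_I(\pi)-\tau_I\pi_I\big).$$

We call $\pi^*\in K(g)$ a *rest point of $g$* if $\langle F(\pi^*),\pi-\pi^*\rangle\le0$ for all $\pi\in K(g)$. Since $K(g)$ is a product and every $\rho_I$ is positive, this is equivalent to

$$\langle q-\pi_I^*,\ Q_I(\pi^*)-\tau_I\pi^*_I\rangle\le0\qquad\text{for all $I$ and all } q\in K_I(g_I).\tag{3}$$

## 5 Convergence Analysis

The argument has three parts. We (1) express the zero-sum property through local values, (2) deduce that every rest point attracts a neighborhood of itself, and (3) follow the rest points as the floors descend. Lemmas are proved in the appendix.

When comparing profiles $\pi$ and $\pi^*$, we write $d=\pi-\pi^*$. Starred quantities are evaluated at $\pi^*$ and the others at $\pi$.

### 5.1 Global to Local

Part (a) below is the performance difference lemma (Kakade and Langford, 2002), in the form that underlies counterfactual regret (Zinkevich et al., 2007).

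**Lemma 1.** *Let $\pi$ be fully mixed.*

*(a) If player $i$ alone switches to $\pi'$, her payoff increases by $\sum_{I\text{ of }i}x_I(\pi')\,y_I\,\langle\pi'_I-\pi_I,Q_I\rangle$. In particular, $\pi$ is an $H\operatorname{gap}(\pi)$-Nash equilibrium.*

*(b) If $\pi^*$ is also fully mixed, then, summing over the sets of both players,*

$$\sum_Ix_I^*y_I\langle d_I,Q_I\rangle=\sum_Ix_Iy_I^*\langle d_I,Q_I^*\rangle .$$

### 5.2 Objective Mismatch

Weight decay damps the cycling of zero-sum dynamics. However, each learner's decay is invisible to the others, so their regularized objectives are no longer zero-sum. The resulting error at $I$ is proportional to $\tau_I(x_Iy_I^*-x_I^*y_I)$. The factor in parentheses depends only on earlier levels, whose stronger decay can absorb it.

**Lemma 2.** *If $\pi^*$ has entries at least $\gamma$ and $\|d\|\le r$, then*

$$\sum_I\tau_I\,|x_Iy_I^*-x_I^*y_I|\,\|d_I\|\le\frac12\sum_I\tau_I\rho_I^*\|d_I\|^2 .$$

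### 5.3 Sticky Learners

In the terminology of Kash et al. (2024), our learners are *sticky*: they move only when visited. Their updates therefore carry the weight $x_Iy_I$, whereas Lemma 1(b) calls for $x_I^*y_I$. A local rule has no access to this ratio. Near a rest point, however, the discrepancy is harmless.

**Lemma 3.** *Let $\pi^*$ be a rest point of $g$. If $\|d\|\le r$ and $\pi_I(a)\ge g_I-\theta$ for all $I$ and $a$, then*

$$\langle F(\pi),d\rangle\le-\mu\|d\|^2+\mu r^2/64 .$$

The bound is uniform over floor vectors. This is why the learners need not lower their floors in step.

### 5.4 Following the Rest Points

The initial feasible set is a single point, which is trivially a rest point. Slightly lower floors always have a rest point nearby.

**Lemma 4.** *Let $\pi^*$ be a rest point of $g$, and let $g'$ be a floor vector with $g-\theta\le g'\le g$. Then $g'$ has a rest point within distance $r/8$ of $\pi^*$.*

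In $L$ rounds the floors drop by at most $\theta$, while the distance to the current rest point contracts. Repeating this gives the following.

**Lemma 5.** *Consider (2) with any adapted floor vectors satisfying $g_{1,I}=1/A_I$ and $g_t-\kappa\le g_{t+1}\le g_t$. With probability at least $1-Te^{-\ell}$ the following holds. If all floors equal $\gamma$ at round $t_1$, then there is a rest point $\pi^\circ$ of these floors with*

$$\|\pi_t-\pi^\circ\|\le r\qquad\text{for all } t_1+L\le t\le T .$$

### 5.5 Main Theorem

**Theorem 6.** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon,\delta\in(0,1)$. Run Algorithm 1 at every information set, with parameters (1) and $\ell=\log(3ST/\delta)$. There is an absolute constant $C$ such that, if*

$$T\ \ge\ \beta^{-10}\,(CA/\varepsilon)^{18(H+1)}\,\ell,\tag{4}$$

*then with probability at least $1-\delta$,*

$$\operatorname{gap}(\pi_T)\le\varepsilon\qquad\text{and}\qquad\operatorname{gap}(\bar\pi_T)\le\varepsilon .$$

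*Both profiles are then $H\varepsilon$-Nash equilibria.*

**Proof.** Put $T_0=32/(\kappa\rho_0^2r)$. Substituting (1) gives

$$T_0=O\Big(\frac{H^{18}A^6\,\ell}{\gamma^{12}\mu^8\rho_0^2}\Big),\qquad \mu^8\rho_0^2=8^{-8}\,9^{-8H}\beta^{10}\gamma^{18H}.$$

So $T_0$ is at most the right side of (4) for a suitable $C$. We also have $1/\kappa\ge L\ge2\ell/(\rho_0r^2)$.

1. *Concentration.* Apply the Hoeffding–Azuma inequality and a union bound. With probability at least $1-\delta$, the event of Lemma 5 holds and, for all $I$, $a$ and $t\le T$,
$$N_t(I)\ge\rho_0t-\sqrt{t\ell},\qquad\Big|N_t(I,a)-\sum_{k\le t:\ I\text{ visited}}\pi_{k,I}(a)\Big|\le\sqrt{t\ell}.$$
In particular, $N_t(I)\ge\rho_0t/2$ once $t\ge4\ell/\rho_0^2$.

2. *Last iterate.* After $\lceil2/(\kappa\rho_0)\rceil$ rounds every learner has had at least $1/\kappa$ visits, so all floors equal $\gamma$. By Lemma 5, $\|\pi_t-\pi^\circ\|\le r$ for $t_2\le t\le T$, where $t_2=8/(\kappa\rho_0)$.

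3. *Visit frequencies.* Steps 1 and 2 give
$$|\bar\pi_{T,I}(a)-\pi_I^\circ(a)|\le r+\frac{t_2+\sqrt{T\ell}}{\rho_0T/2}\le2r,$$
because $T\ge T_0$ makes both $t_2$ and $\sqrt{T\ell}$ at most $\rho_0rT/4$.

4. *Gap of the rest point.* In (3), let $q$ put mass $\gamma$ on every action and the remaining mass on a best action. This yields $\operatorname{gap}(\pi^\circ)\le A\gamma+\tau_1$.

5. *Gap of nearby profiles.* Suppose $\|\pi-\pi^\circ\|_\infty\le2r$. By Lemma 10 in Appendix B, the action values of $\pi$ and $\pi^\circ$ differ by at most $8Hr/\gamma$. Hence
$$\operatorname{gap}(\pi)\le A\gamma+\tau_1+16Hr/\gamma+2Ar\le2A\gamma=\varepsilon .$$

Step 5 applies to both $\pi_T$ and $\bar\pi_T$. Lemma 1(a) gives the last claim. ∎

Appendix A shows that any algorithm, local or not, needs $(2\varepsilon)^{-(H-1)}$ rounds to give this guarantee for $\bar\pi_T$.

The usual doubling trick would require a global restart. The learners can instead restart on their own visit counts.

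**Corollary 7.** *There is a local rule that depends only on $A$, $H$ and the level, and stores one snapshot of its distribution per epoch, with the following property. Let $\hat\pi_t$ consist of the snapshots from the latest epoch that all learners have stored by round $t$. Under Assumptions 1 and 2, almost surely, $\operatorname{gap}(\hat\pi_t)\le t^{-c/H}$ for all large $t$, where $c>0$ is an absolute constant.*

## 6 Case Study: Smooth UCT

Smooth UCT is also a local rule. At its $n$-th visit, with probability $\lambda_n$, it selects an action maximizing the index

$$\text{(mean payoff of $a$)}+c_0\sqrt{\log N(I)/N(I,a)} .$$

Otherwise it samples from its visit frequencies. In the schedule of Heinrich and Silver (2015), $\lambda_n$ decreases to a chosen limit $\lambda$.

Consider the following game $G_\lambda$. Player 1 secretly chooses $s\in\{\pm1\}$. With probability $1/2$ the game ends and she receives $s$. Otherwise player 2 chooses $v\in\{\pm1\}$, and player 1 receives $s(\lambda v/2-1)$. Player 2 always receives the negative of player 1's payoff. Rescaling payoffs to $[0,1]$ only changes $c_0$.

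Player 1's expected payoff is $\lambda sv/4$. The game is therefore matching pennies with a side payment of mean zero, and its unique equilibrium is uniform.

**Theorem 8.** *Let $\lambda_n\to\lambda\in(0,1)$ and $c_0\ge0$. In $G_\lambda$, the visit frequencies of Smooth UCT almost surely do not converge to the equilibrium.*

The cause is that player 2's two sample means weight the rounds differently. While both indices favor $+1$, her action $+1$ is credited with a larger share of the side payment. This reinforces her choice, which in turn reinforces her opponent's. Appendix G gives the proof.

## 7 Conclusion

Independent bandit learners trained on terminal payoffs can solve zero-sum games with hidden information. They need no counterfactual values, no shared clock and no separation of step sizes. Mixing UCB with the average strategy does not achieve this.

The result has limitations. The factor 18 in the exponent is not optimized, and the parameters in (1) are too conservative for practice. Our lower bound concerns visit frequencies at all information sets. If only a Nash equilibrium is wanted, we do not know whether a local rule can attain an exponent independent of $H$. Finally, Lemma 2 uses the order of moves, so games that violate Assumption 1 are not covered.

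## References

- P. Cowling, E. Powley and D. Whitehouse. Information set Monte Carlo tree search. *IEEE Transactions on Computational Intelligence and AI in Games*, 2012.
- C. Daskalakis, D. Foster and N. Golowich. Independent policy gradient methods for competitive reinforcement learning. *NeurIPS*, 2020.
- C. Fiegel, P. Ménard, T. Kozuno, R. Munos, V. Perchet and M. Valko. Adapting to game trees in zero-sum imperfect information games. *ICML*, 2023.
- J. Heinrich and D. Silver. Smooth UCT search in computer poker. *IJCAI*, 2015.
- I-H. Hou. Distributed no-regret learning for multi-stage systems with end-to-end bandit feedback. *MobiHoc*, 2024.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- I. Kash, L. Reyzin and Z. Yu. Slowly changing adversarial bandit algorithms are efficient for discounted MDPs. *ALT*, 2024.
- V. Kovařík and V. Lisý. Analysis of Hannan consistent selection for Monte Carlo tree search in simultaneous move games. *Machine Learning*, 2020.
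- T. Kozuno, P. Ménard, R. Munos and M. Valko. Model-free learning for two-player zero-sum partially observable Markov games with perfect recall. arXiv:2106.06279, 2021.
- M. Lanctot, K. Waugh, M. Zinkevich and M. Bowling. Monte Carlo sampling for regret minimization in extensive games. *NeurIPS*, 2009.
- V. Lisý, M. Lanctot and M. Bowling. Online Monte Carlo counterfactual regret minimization for search in imperfect information games. *AAMAS*, 2015.
- M. Liu, G. Farina and A. Ozdaglar. A policy-gradient approach to solving imperfect-information games with best-iterate convergence. *ICLR*, 2025.
- R. McKelvey and T. Palfrey. Quantal response equilibria for extensive form games. *Experimental Economics*, 1998.
- M. Shafiei, N. Sturtevant and J. Schaeffer. Comparing UCT versus CFR in simultaneous games. *IJCAI Workshop on General Game Playing*, 2009.
- B. von Stengel, A. van den Elzen and D. Talman. Computing normal form perfect equilibria for extensive two-person games. *Econometrica*, 2002.
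- R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.
- M. Zinkevich, M. Johanson, M. Bowling and C. Piccione. Regret minimization in games with incomplete information. *NeurIPS*, 2007.

## Appendix A. A Hard Instance

**Proposition 9.** *For every $H$ there is a game with $A=2$ and $\beta=1$ such that, for $\varepsilon\le1/4$, any $T$ plays with $\operatorname{gap}(\bar\pi_T)\le\varepsilon$ satisfy $T\ge(2\varepsilon)^{-(H-1)}$.*

**Proof.** The players alternate along a path of $H$ nodes. The mover may stop and win, or pass. Passing at the last node loses. Information is perfect, so values are defined for every profile.

Let $q_h$ be the frequency of passing at node $h$. The gap condition gives $q_H\le\varepsilon$ and $q_h(1-q_{h+1})\le\varepsilon$. By backward induction, $q_h\le2\varepsilon$ for all $h$. Since $q_H\ne1/2$, the last node was visited. Hence $1\le T\prod_{h<H}q_h\le T(2\varepsilon)^{H-1}$. ∎

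## Appendix B. Technical Tools

**Lemma 10.** *Let $\pi^*$ have entries at least $\gamma$, and suppose $2H\|d\|_\infty/\gamma\le z\le1/4$. Then every product of at most $H$ ratios $\pi_J(a)/\pi_J^*(a)$ lies in $[1-z,1+z]$. So do*

$$x_I/x_I^*,\qquad x_Iy_I/\rho_I^*,\qquad x_Iy_I^*/\rho_I^*,\qquad x_I^*y_I/\rho_I^* .$$

*Moreover, $\|Q_I-Q_I^*\|_\infty\le2z$.*

**Proof.** Each ratio is within $z/(2H)$ of 1, which gives the first claim. Each displayed quantity is a weighted average of such products.

For the last claim, draw a play from $\pi^*$ conditional on passing through $(I,a)$. Let $W$ be the product of all its ratios and $R$ the owner's payoff. Then

$$Q_I(a)-Q_I^*(a)=\frac{\mathbb E[(W-1)(R-Q_I^*(a))]}{\mathbb E W},$$

which has absolute value at most $z/(1-z)\le2z$. ∎

When $\|d\|\le r$, we apply this lemma with $z=2H\|d\|/\gamma$.

## Appendix C. Proof of Lemma 1 (Decomposition)

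(a) Replace player $i$'s distributions one level at a time, from level 1 to level $H$. When level $h$ is replaced, each of her sets $I$ at that level is reached with probability $x_I(\pi')y_I$. By perfect recall, the conditional distribution over its histories does not depend on her earlier probabilities. All later moves still follow $\pi$. The action values at $I$ are thus $Q_I$, and summing the changes gives the formula. The weights $x_I(\pi')y_I$ are visit probabilities under a single profile, so they sum to at most $H$.

(b) Let $\alpha$ be the profile in which player 1 follows $\pi^*$ and player 2 follows $\pi$, and let $\alpha'$ be the reverse. Apply (a) to both players, first at $\pi$ and then at $\pi^*$:

$$u_1(\alpha)+u_2(\alpha')-1=-\sum_Ix_I^*y_I\langle d_I,Q_I\rangle,$$

$$u_1(\alpha')+u_2(\alpha)-1=\sum_Ix_Iy_I^*\langle d_I,Q_I^*\rangle .$$

The left sides add to zero because $u_1+u_2=1$. ∎

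## Appendix D. Proofs of Lemmas 2 and 3 (Local Attraction)

**Proof of Lemma 2.** Put $E_h=\sum_{h(I)=h}\rho_I^*\|d_I\|^2$. Draw a play from $\pi^*$. Let $\Lambda_h^i$ be the product of the ratios $\pi_J(a)/\pi_J^*(a)$ over player $i$'s decisions at levels smaller than $h$. For $I$ at level $h$,

$$|x_Iy_I^*-x_I^*y_I|=\big|\mathbb E\big[\mathbf 1\{I\text{ visited}\}(\Lambda_h^1-\Lambda_h^2)\big]\big| .$$

Reveal the play move by move. The difference of the two running products starts at zero. At a decision in $J$ it changes by $\pm\Lambda\,d_J(a)/\pi_J^*(a)$, where $\Lambda\le5/4$ is the mover's product so far. This increment has conditional mean zero and conditional second moment at most $2\|d_J\|^2/\gamma$. Therefore

$$\mathbb E(\Lambda_h^1-\Lambda_h^2)^2\le\frac2\gamma\sum_{k<h}E_k .$$

A play visits at most one set at level $h$. By the Cauchy–Schwarz inequality and $\sqrt{ab}\le a/4+b$,

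$$\sum_{h(I)=h}|x_Iy_I^*-x_I^*y_I|\,\|d_I\|\le\Big(E_h\cdot\frac2\gamma\sum_{k<h}E_k\Big)^{1/2}\le\frac{E_h}4+\frac2\gamma\sum_{k<h}E_k .$$

Multiply by $\tau_h$, sum over $h$, and use $\sum_{h>k}\tau_h\le\gamma\tau_k/8$. ∎

**Proof of Lemma 3.** Let $w_I=x_Iy_I-x_I^*y_I+x_Iy_I^*$. By Lemma 1(b),

$$\sum_Ix_Iy_I\langle d_I,Q_I\rangle=\sum_Iw_I\langle d_I,Q_I^*\rangle+\sum_I(x_I-x_I^*)y_I\langle d_I,Q_I-Q_I^*\rangle .$$

Subtracting the decay terms, and writing $\pi_I=\pi_I^*+d_I$ in them, gives

$$
\begin{aligned}
\langle F(\pi),d\rangle={}&\sum_Iw_I\langle d_I,Q_I^*-\tau_I\pi_I^*\rangle+\sum_I\tau_I(x_Iy_I^*-x_I^*y_I)\langle d_I,\pi_I^*\rangle\\
&-\sum_I\tau_I\rho_I\|d_I\|^2+\sum_I(x_I-x_I^*)y_I\langle d_I,Q_I-Q_I^*\rangle .
\end{aligned}
$$

*First sum.* Moving mass at most $A\theta$ turns $\pi_I$ into an element of $K_I(g_I)$. Since $\|Q_I^*-\tau_I\pi_I^*\|_\infty\le1$, condition (3) bounds the inner product by $2A\theta$. Lemma 10 gives $0\le w_I\le2\rho_I^*$. The sum is thus at most $4HA\theta=\mu r^2/64$.

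*Second and third sums.* We have $\|\pi_I^*\|\le1$ and $\rho_I\ge\frac34\rho_I^*$. By Lemma 2, these two terms total at most

$$-\frac14\sum_I\tau_I\rho_I^*\|d_I\|^2\le-2\mu\|d\|^2 .$$

*Fourth sum.* Lemma 10 gives $|x_I-x_I^*|\,y_I\le2z\rho_I^*$ and $|\langle d_I,Q_I-Q_I^*\rangle|\le2z\sqrt A\,\|d\|$. The sum is at most

$$4H\sqrt A\,z^2\|d\|=\frac{16H^3\sqrt A}{\gamma^2}\|d\|^3\le\mu\|d\|^2 .$$

Adding the three bounds proves the lemma. ∎

## Appendix E. Proofs of Lemmas 4 and 5 (Tracking)

**Proof of Lemma 4.** Let $D$ be the intersection of $K(g')$ with the closed ball of radius $r$ around $\pi^*$. It is compact and convex, and it contains $\pi^*$. By Brouwer's theorem, the map $\pi\mapsto\operatorname{Proj}_D(\pi+F(\pi))$ has a fixed point $\pi'\in D$. Thus $\langle F(\pi'),\pi-\pi'\rangle\le0$ for all $\pi\in D$.

Taking $\pi=\pi^*$ and applying Lemma 3 to $\pi'$ gives $\|\pi'-\pi^*\|\le r/8$. So $\pi'$ is interior to the ball, and by convexity the inequality extends to all of $K(g')$. ∎

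**Proof of Lemma 5.** Divide time into windows of $L$ rounds. We maintain the following invariant: at the start $t_0$ of each window, there is a rest point $\pi^*$ of $g_{t_0}$, determined by the past, with $\|\pi_{t_0}-\pi^*\|\le r/2$. In the first window we take $\pi^*=\pi_1$.

Within a window, put $V_t=\|\pi_t-\pi^*\|^2$ and

$$\zeta_t=\mathbf 1\{V_t\le r^2\}\,\langle\hat F_t-F(\pi_t),\ \pi_t-\pi^*\rangle .$$

The $\zeta_t$ are martingale differences with $|\zeta_t|\le2Br$. The floors only decrease, so $\pi^*$ stays feasible and projection cannot increase the distance to it. They decrease by at most $\kappa L=\theta$ in the window, so Lemma 3 applies whenever $V_t\le r^2$. In that case

$$V_{t+1}\le(1-2\eta\mu)V_t+2\eta\mu\,\frac{r^2}{64}+\eta^2B^2+2\eta\zeta_t .$$

For each fixed $t\in(t_0,t_0+L]$, Azuma's inequality gives

$$\Pr\Big[2\eta\sum_{k=t_0}^{t-1}(1-2\eta\mu)^{t-1-k}\zeta_k>\frac{r^2}{64}\Big]\le\exp\Big(-\frac{\mu r^2}{2^{16}\eta B^2}\Big)=e^{-\ell},$$

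since the squared bounds on the summands total at most $8\eta B^2r^2/\mu$. We exclude these events, of which there are at most $T$ over all windows. Using $\eta B^2/(2\mu)\le r^2/64$, induction on $t$ now gives

$$V_t\le(1-2\eta\mu)^{t-t_0}\,\frac{r^2}4+\frac{3r^2}{64}<r^2$$

throughout the window. At $t=t_0+L$ the first term is at most $e^{-4}r^2/4\le r^2/64$, so $\|\pi_t-\pi^*\|\le r/4$.

If the floors did not change during the window, we keep $\pi^*$. Otherwise Lemma 4 supplies a new rest point within $r/8$ of it. Either choice restores the invariant. From the first window that starts at or after $t_1$, the rest point never changes, and we call it $\pi^\circ$. ∎

## Appendix F. Proof of Corollary 7 (Local Restarts)

Let $m_1=2$ and $m_{k+1}=m_k^8$. A learner plays uniformly on its first two visits. With $m=m_k$, its epoch $k$ consists of visits $m+1,\dots,m^8$. It plays uniformly through visit $m^2$. It then runs a fresh copy of Algorithm 1, and stores the distribution used at visit $m^4$. The parameters are those of (1), with $\varepsilon_k=m^{-1/(50H)}$, with $\ell=10\log m$, and with $m^{-1/50}$ in place of $\beta$.

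For large $k$, the number $m^{-1/50}$ is a valid constant in Assumption 2. The bound on $T_0$ in the proof of Theorem 6 also gives, for large $k$,

$$L\le1/\kappa\le(CA)^{36H}m^{46/50}\ell\le m .$$

In round $t$, every action has probability at least $t^{-1/(50H)}/(2A)$. Every information set is therefore visited with probability at least $\beta(2A)^{-H}t^{-1/50}$. By Azuma's inequality and the Borel–Cantelli lemma, almost surely $t^{3/4}\le N_t(I)\le t$ for all $I$ and all large $t$. For large $k$, the following statements then hold.

- After round $m^2$, every learner is in epoch $k$ and is still uniform.
- No learner enters the next epoch in rounds up to $m^8$.
- All floors equal $\gamma$ after round $m^3$.
- All snapshots of epoch $k$ are taken between rounds $m^4$ and $m^6$.

The first statement is determined by the first $m^2$ rounds. Conditional on it, rounds $m^2+1,\dots,m^8$ follow (2), where a waiting learner has floor $1/A_I$. So Lemma 5 applies, with failure probability at most $m^{-2}$. These probabilities are summable in $k$.

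Hence, almost surely for all large $k$, the snapshots of epoch $k$ are entrywise within $r$ of a single rest point. Step 5 of Theorem 6 bounds their gap by $\varepsilon_k$. If $m_k^6\le t<m_{k+1}^6$, the latest epoch stored by all learners is at least $k$, and $m_k\ge t^{1/48}$. The claim follows with $c=1/2400$. ∎

## Appendix G. Proof of Theorem 8 (Smooth UCT)

Record each round as $(s,v)$, with $v=0$ if player 2 does not move. Let $\nu_t$ be the empirical distribution of these six outcomes, and let $\nu^\circ$ be their distribution at equilibrium. Let $Z_t^i$ be player $i$'s index of $+1$ minus her index of $-1$ after round $t$. Let $b_t^i\in\{\pm1\}$ be her maximizing action, with ties resolved as part of the history $\mathcal F_t$.

Let $\mathcal E$ be the event that the visit frequencies converge to uniform. On $\mathcal E$, the conditional means of $s$, $v$ and $sv$ in round $t+1$ are, up to $o(1)$,

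$$\lambda b_t^1,\qquad\lambda b_t^2/2,\qquad\lambda^2b_t^1b_t^2/2 .\tag{5}$$

We use the strong law for bounded martingale differences throughout, and ignore null sets.

**Step 1: on $\mathcal E$, $\nu_t\to\nu^\circ$.** Let $m_t$ be the empirical mean of $sv$. The chance move is independent of $s$, so

$$\nu_t(s,0)\to\tfrac14,\qquad\nu_t(s,v)=\tfrac18+\tfrac14sv\,m_t+o(1)\quad(v\ne0).$$

Player 2's mean payoff from action $v$ is therefore $2m_tv(1-\lambda v/2)+o(1)$. The bonuses vanish, so $Z_t^2=4m_t+o(1)$.

Suppose that $|m_t|\ge a>0$ for infinitely many $t$. Since $|m_{t+1}-m_t|\le2/t$, the action $b^2$ is constant on $[t,(1+a/4)t]$ for all large such $t$. By (5), the sum of $v$ over this interval has absolute value $(\lambda a/8+o(1))t$. This contradicts the convergence of the empirical mean of $v$ to zero. Hence $m_t\to0$, and $\nu_t\to\nu^\circ$.

By (5), the time averages of $b^1$, $b^2$ and $b^1b^2$ now tend to zero. So on $\mathcal E$, the rounds with $(b^1,b^2)=(1,1)$ have density $1/4$.

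**Step 2: the state $(1,1)$ reinforces itself.** Put $Y_t^i=tZ_t^i$. At $\nu^\circ$, all four mean payoffs are zero. Each action of player 1 occurs in half of the rounds, and each action of player 2 in a quarter. Near $\nu^\circ$, the bonuses contribute $O(\sqrt{\log t/t})$ to the increments of $Y^i$. Thus, as $t\to\infty$ and $\nu_t\to\nu^\circ$, the increments tend uniformly to the following values.

| Outcome | Increment of $Y^1$ | Increment of $Y^2$ |
|---|---|---|
| $(s,0)$ | $2$ | $0$ |
| $(s,v)$ with $v\ne0$ | $\lambda v-2$ | $4s(v-\lambda/2)$ |

When $(b^1,b^2)=(1,1)$, the two players' actions are independent, and each has mean tending to $\lambda$. The mean increments then tend to $\lambda^2/2$ and $\lambda^2$.

We can therefore fix a neighborhood $U$ of $\nu^\circ$ and a time $t_0$ such that the following hold whenever $t\ge t_0$ and $\nu_t\in U$.

- The increments of $Y^1$ and $Y^2$ are bounded by a constant.
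- If both $Y^i$ are positive, both have conditional drift at least $\lambda^2/4$.
- Every outcome has conditional probability at least $(1-\lambda)^2/16$.
- Unless $\nu$ leaves $U$, the outcomes $(1,0)$ and $(1,1)$ in succession raise both $Y^i$ by at least $\lambda/2$.

**Step 3: escape.** Consider such a time $t$ with $(b_t^1,b_t^2)=(1,1)$, so that $Y_t^1,Y_t^2\ge0$. For any fixed $k$, with probability bounded below, either $\nu$ leaves $U$ or the pair of outcomes above occurs $k$ times in a row. In the second case both $Y^i$ reach $k\lambda/2$. From there, Azuma's inequality bounds the probability that either becomes nonpositive before $\nu$ leaves $U$ by

$$2\sum_{j\ge1}\exp\big(-(k\lambda/2+j\lambda^2/4)^2/(C'j)\big),$$

for a constant $C'$. This is below $1/2$ for large $k$. So there is a constant $p_0>0$ such that, with conditional probability at least $p_0$, either $\nu$ later leaves $U$ or $(b^1,b^2)=(1,1)$ from some round onward.

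For $n\ge t_0$, let $\mathcal E_n$ be the event that $\nu_t\in U$ for all $t\ge n$ and that the state $(1,1)$ has density $1/4$. For $t\ge n$, both alternatives above exclude $\mathcal E_n$. Hence, on $\mathcal E_n$, we have $\Pr(\mathcal E_n\mid\mathcal F_t)\le1-p_0$ for infinitely many $t$. Lévy's zero–one law gives $\Pr(\mathcal E_n)=0$. By Step 1, $\mathcal E\subseteq\bigcup_n\mathcal E_n$ up to a null set, so $\Pr(\mathcal E)=0$. ∎
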